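\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Mass Lumping and CFL-Independent Convergence of a Space-Time Two-Grid Method for DG-SEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the mass lumping in the discontinuous Galerkin spectral element method (DG-SEM) matters to multigrid in time. We analyze the two-grid method with temporal coarsening, exact slab and coarse solves, and block Jacobi smoothing with damping $1/2$, for every temporal degree $p\ge1$ and all linear, autonomous, energy stable semi-discretizations. With DG-SEM on both grids, the convergence factor for first order upwind advection grows like $\mathrm{CFL}^{1/(2p)}$, for any fixed number of smoothing steps. Exactly one amount of lumping on the coarse grid, the Galerkin one, keeps it bounded. For $p=1$ and a single smoothing step, the worst case factor over all these problems is then exactly $3/4$. For every $p$, sufficiently many smoothing steps give convergence independent of the spatial operator, the time step and the number of time steps. As $p\to\infty$, the number of smoothing steps needed has a sharp threshold of size $4^{p^2+O(p)}$, which we determine up to a factor $1+o(1)$.
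\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification 2020:}} 65M55, 65M22, 65M60, 65L06

\section{Introduction}

Discontinuous Galerkin (DG) methods in time are implicit schemes of arbitrary order, and multigrid methods allow their time slabs to be treated in parallel. Gander and Neum\"uller \cite{GN14,GN16} introduced such a solver with a block Jacobi smoother and analyzed it for parabolic problems. For conservation laws, a common variant of DG is the spectral element method (DG-SEM), whose mass matrix is lumped by Legendre-Gauss-Lobatto (LGL) quadrature. Lumping changes a single number, the weight of the highest Legendre mode \cite{GK,Teu}.

Versbach, Birken, Linders and Gassner \cite{VBLG} carried out a Local Fourier Analysis (LFA) of this solver for linear advection, with DG-SEM in time on both grids. They evaluated the symbols on fixed meshes and reported factors $0.5$ and $0.375$ for degrees $0$ and $1$ at high CFL numbers.

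Other work on hyperbolic problems is less optimistic. Smooth characteristic components are corrected poorly on the coarse grid, which suggests a factor of at best $1-2^{-k}$ for a dissipative scheme of order $k$ \cite{Brandt,Yavneh}. The remedy of matching fine and coarse truncation errors is due to Yavneh \cite{Yavneh}, and Wan and Chan \cite{WC} compared the phase errors of rediscretized and Galerkin coarse operators. For multigrid reduction in time, De Sterck et al.\ \cite{DFKM,DFKS} proved lower bounds for rediscretization and designed semi-Lagrangian coarse operators for advection. Friedhoff and Southworth \cite{FS} found no mesh independent convergence with Runge-Kutta methods for skew-symmetric problems. We know of no earlier proof, for any degree $p\ge1$, that a DG two-grid method in time converges uniformly over all energy stable problems.

In this article we ask what the lumping does to the solver. We treat the weights $\gamma$ and $\gamma_c$ of the highest mode on the fine and the coarse grid as parameters in $[1,3]$. Let $\varrho_\nu$ be the worst case two-grid factor over all linear, autonomous, energy stable problems, for coarsening in time and $\nu$ Jacobi steps with damping $1/2$. For $p\ge1$ we prove the following.
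\begin{enumerate}
\item The factor $\varrho_\nu$ is finite if and only if $\gamma_c-1=4^{-p}(\gamma-1)$, which is the Galerkin choice. With DG-SEM on both grids and upwind finite volumes in space, the supremum over all frequencies grows at least like $\mathrm{CFL}^{1/(2p)}$ for both coarsening strategies of \cite{VBLG}.
\item With the Galerkin choice, DG-SEM of degree one has $\varrho_1=3/4$.
\item With the Galerkin choice, $\varrho_\nu\to1-2^{-2p-1}(\gamma/\gamma_c)^2<1$ as $\nu\to\infty$. In this limit, lumping on the fine grid is better than exact integration.
\item With the Galerkin choice and $p\to\infty$, the transition from $\varrho_\nu>1$ to $\varrho_\nu<1$ takes place at
\[
\nu=(1+o(1))\,\frac{16}{e^3\gamma^2p}\Big(\frac{2^{p+2}}{e\gamma}\Big)^{2p}.
\]
\end{enumerate}
The upper bounds hold as norm estimates for the initial value problem, also for non-normal spatial operators. They therefore cover any dimension, mesh and energy stable boundary treatment. All results concern two grids, uniform time steps and exact slab and coarse solves.

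Section \ref{sec:problem} introduces the discretization and the solver. Section \ref{sec:prelim} collects properties of one time slab and defines the convergence factor. In section \ref{sec:symbols} we connect this factor to the initial value problem and reduce the two-grid symbol to a $2\times2$ matrix. The effect of many smoothing steps is the subject of section \ref{sec:smoothing}, and the four results are proved in section \ref{sec:twogrid}. Examples and conclusions follow in sections \ref{sec:examples} and \ref{sec:conclusions}.

\section{Problem Description}\label{sec:problem}

We consider $u_t+\mathcal Au=f$ with given initial value in a finite dimensional complex Hilbert space, on an even number $N$ of slabs of length $\Delta t$. The problem is \emph{energy stable} if $Z:=\Delta t\,\mathcal A$ is accretive, i.e.\ $\re\langle Zv,v\rangle\ge0$ for all $v$. An example is periodic upwind finite volume advection with CFL number $\mu$, where $Z$ has the eigenvalues
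\begin{equation}\label{upwind}
z=\mu(1-e^{-\ii\theta_x}),\qquad \re z=|z|^2/(2\mu).
\end{equation}
All operators below are functions of $Z$, and we write them with a scalar $z$ in its place.

\subsection{Discretization}

Let $P_n$ be the Legendre polynomials on $[0,1]$ with $P_n(1)=1$, and let $p\ge1$. For polynomials $u=\sum u_nP_n$ and $v=\sum v_nP_n$ of degree at most $p$ we define the bilinear forms
\[
(u,v)_\gamma=\sum_{n<p}\frac{u_nv_n}{2n+1}+\gamma\frac{u_pv_p}{2p+1},\qquad
A(u,v)=\int_0^1u'v\,dt+u(0)v(0)+z(u,v)_\gamma ,
\]
where $\gamma\in[1,3]$. Up to source terms, the scheme reads $A(u^n,v)=u^{n-1}(1)v(0)$ for all $v$. Exact integration corresponds to $\gamma=1$. DG-SEM corresponds to $\gamma=2+1/p$, since the LGL rule is exact up to degree $2p-1$ and gives $P_p^2$ the integral $1/p$ \cite{GK}. We identify a form with the map $u\mapsto A(u,\cdot)$ and write $\delta_t$ for evaluation at $t$. Polynomials carry the $L^2$ norm.

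We group the slabs in pairs $(0,1)$, $(1,2)$ and denote the shift to the previous pair by $\zeta$. For a piecewise polynomial $u$ on a pair, let $\bE u=(u(1^-),u(2))^T$. For $x\in\mathbb C^2$, let $\bF x$ be the functional $v\mapsto x_1v(0)+x_2v(1^+)$. The space-time operator is
\[
\bL=\bD-\bF X\bE,\qquad \bD=\operatorname{diag}(A,A),\qquad X=\begin{pmatrix}0&\zeta\\1&0\end{pmatrix}.
\]

\subsection{Multigrid Solver}

The coarse space consists of the polynomials of degree at most $p$ on $(0,2)$. Prolongation $\bP$ is the $L^2$ projection onto the fine space, that is, the embedding, and restriction is $\bP^T$. These are the transfer operators of \cite{VBLG} when both matrices defining the projection are computed with the same quadrature. The coarse form $A_c$ is the form $A$ with parameters $(2z,\gamma_c)$, $\gamma_c\in[1,3]$, transported to $(0,2)$. The coarse operator $\bL_c$ is given by $A_c(u,v)-\zeta u(2)v(0)$. The iteration matrix is
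\[
\bM=\bS^{\nu_2}\bT\bS^{\nu_1},\qquad \bS=I-\tfrac12\bD^{-1}\bL,\qquad \bT=I-\bP\bL_c^{-1}\bP^T\bL,
\]
with $\nu=\nu_1+\nu_2\ge1$. In \cite{VBLG} the coarse problem is rediscretized, so $\gamma_c=\gamma=2+1/p$.

\begin{lemma}
The Galerkin relation $\bL_c=\bP^T\bL\bP$ holds for all $z$ if and only if
\begin{equation}\label{galerkin}
\gamma_c=1+4^{-p}(\gamma-1).
\end{equation}
\end{lemma}
\begin{proof}
For $\gamma=\gamma_c=1$ the relation holds because coarse functions do not jump at $t=1$. A coarse polynomial with top Legendre coefficient $u_p$ has top coefficient $2^{-p}u_p$ on each half. Lumping therefore adds $2zu_pv_p/(2p+1)$ times $\gamma_c-1$ to the left side, and the same quantity times $4^{-p}(\gamma-1)$ to the right side.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

\subsection{DG-SEM and its Stability Function}

Let $\varphi=A^{-1}\delta_0$ be the solution on one slab with inflow value one. Its end value $R=\varphi(1)\approx e^{-z}$ is the stability function, and $J=\varphi(0)-1$ is its jump. We set
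\[
b=\frac{\gamma\,p!}{(2p+1)!},\qquad
\Lambda=\sum_{n<p}(-1)^n(2n+1)P_n+\gamma^{-1}(-1)^p(2p+1)P_p,
\]
so that $(\Lambda,v)_\gamma=v(0)$. The dissipation and dispersion errors in the next lemma are known for DG and DG-SEM, see \cite{Ainsworth,GK,Shankar}. We need them with control of $p$ and $\gamma$.

\begin{lemma}\label{lem:slab}
For $\re z\ge0$ the form $A$ is invertible and
\begin{equation}\label{energy}
|R|^2+|J|^2+2\re z\,(\varphi,\bar\varphi)_\gamma=1 .
\end{equation}
We have $J=-bz^{p+1}/q(z)$ with a real polynomial $q$ that is affine in $\gamma$ and satisfies
\begin{equation}\label{qest}
q(0)=1,\qquad q'(0)=\frac12+\frac{\gamma}{4p+2},\qquad q(z)=e^{z/2}+O(1/p).
\end{equation}
Moreover, with $\epsilon_n=\frac{n!}{(2n)!}z^ne^{z/2}(1+O(|z|^2/n))$ the Legendre coefficients of $e^{zt}$,
\begin{align}
e^{zt}\varphi(t)-1&=J\Big(1-\int_0^t\Lambda(s)e^{zs}ds\Big),\label{inner}\\
e^zR-1&=J\Big((1-\gamma^{-1})(-1)^p\epsilon_p+\sum_{n>p}(-1)^n\epsilon_n\Big).\label{outer}
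\end{align}
The $O$-terms are uniform in $\gamma$ and for $z$ in compact subsets of $\mathbb C$.
\end{lemma}

\begin{proof}
We have $A(u,v)=(u'+zu+u(0)\Lambda,v)_\gamma$ and
\[
2\re A(u,\bar u)=|u(0)|^2+|u(1)|^2+2\re z\,(u,\bar u)_\gamma .
\]
Thus $Au=0$ gives $u(0)=0$ and $u'+zu=0$, so $u=0$. Taking $u=\varphi$ gives \eqref{energy}. Next, $\varphi'+z\varphi=-J\Lambda$. Multiplying by $e^{zt}$ and integrating gives \eqref{inner}, and \eqref{outer} follows from $1=\sum(-1)^n\epsilon_n$. By Rodrigues' formula, $\epsilon_n$ is $z^nn!/(2n)!$ times the mean of $e^{zt}$ for the density proportional to $t^n(1-t)^n$. This density has mean $1/2$ and variance $O(1/n)$, which gives the stated form of $\epsilon_n$.

On our polynomials, $(z+\partial_t)^{-1}=\sum_{n\le p}(-\partial_t)^nz^{-n-1}$. Evaluating $\varphi=-J(z+\partial_t)^{-1}\Lambda$ at $t=0$ gives the formula for $J$, with
\[
q(z)=bz^{p+1}+b\sum_{j=0}^p(-1)^{p-j}\Lambda^{(p-j)}(0)z^j .
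\]
The same computation shows that $A$ is invertible wherever $q\ne0$. We now use $P_k^{(n)}(0)=(-1)^{k+n}\frac{(k+n)!}{(k-n)!\,n!}$. The mode $P_p$ contributes
\[
\pi_j=\frac{p!\,(2p-j)!}{(2p)!\,(p-j)!\,j!}=\frac{2^{-j}}{j!}\prod_{l<j}\Big(1-\frac l{2p-l}\Big)
\]
to the coefficient of $z^j$. The mode $P_{p-i}$, $1\le i\le j$, contributes
\[
\gamma\pi_j\frac{2p-2i+1}{2p+1}\prod_{l<i}\frac{j-l}{2p-j-l}\le\frac{3j}p\pi_j .
\]
Hence this coefficient is $\frac{2^{-j}}{j!}(1+O(j^2/p))$, and \eqref{qest} follows.
\end{proof}

We write $\varphi_c,R_c,J_c$ for the coarse quantities, regarded as functions of $z$. Then $J_c\sim-b_cz^{p+1}$ at $z=0$, with $b_c=2^{p+1}\gamma_c\,p!/(2p+1)!$. The fine solution on a pair is $\varphi_f=(\varphi,R\varphi)$. By \eqref{outer},
\begin{equation}\label{mismatch}
R^2-R_c=\frac{2(-1)^{p+1}p!^2}{(2p)!\,(2p+1)!}\big[(\gamma-1)-4^p(\gamma_c-1)\big]z^{2p+1}+O(z^{2p+2}).
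\end{equation}
Thus \eqref{galerkin} is also the condition for the leading dispersion errors to agree.

From now on $m=\min(1,|z|)$. The letter $K$ denotes varying constants that are at most $(2p)^{Cp}$, with $C$ absolute.

\begin{lemma}\label{lem:bounds}
For $\re z\ge0$,
\[
\|A^{-1}\|,\|A_c^{-1}\|\le\frac K{1+|z|},\qquad \frac{m^{p+1}}K\le|J|,|J_c|\le Km^{p+1},\qquad
\|\varphi_c-\varphi_f\|\le\frac{Km^{p+1}}{1+|z|}.
\]
Under \eqref{galerkin}, also $|R^2-R_c|\le Km^{2p+2}$.
\end{lemma}
\begin{proof}
By \eqref{qest} there is an absolute $z_0\in(0,1/2]$ with $|q|\ge1/2$ for $|z|\le2z_0$. Together with $|J|\le1$, $b\ge1/K$ and $|q|\le K\max(1,|z|)^{p+1}$, this gives the bounds on $J$. The solution of $Au=(f,\cdot)_\gamma$ is
\[
u=w+w(0)J(z+\partial_t)^{-1}\Lambda,\qquad w=(z+\partial_t)^{-1}f .
\]
Differentiation and point evaluation have norm $O(p^2)$. This bounds $A^{-1}$ for $\re z\ge0$, $|z|\ge2z_0$, and on the circle $|z|=2z_0$. The maximum principle extends the bound to the disc. The coarse slab is treated in the same way. Finally, $\varphi_c-\varphi_f$ vanishes to order $p+1$ at $z=0$ by \eqref{inner}, and under \eqref{galerkin} $R^2-R_c$ vanishes to order $2p+2$. The Schwarz lemma on $|z|\le z_0$ gives the remaining bounds.
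\end{proof}

\subsection{Definitions and Notation for the Local Fourier Analysis}

For $\zeta=e^{-2\ii\theta_t}$, the matrix $\bM(z,\zeta)$ is similar to the usual two-grid symbol on the harmonics $\theta_t$ and $\theta_t+\pi$. As in the analysis of waveform relaxation \cite{LO}, we also admit complex frequencies.

\begin{definition}
With $\Omega=\{(z,\zeta):\re z\ge0,\ |\zeta|<1\}$ and $\rho$ the spectral radius, the \emph{worst case two-grid factor} is $\varrho_\nu=\sup_\Omega\rho(\bM(z,\zeta))$.
\end{definition}

We set $\ell=1-\zeta R^2$, $\ell_c=1-\zeta R_c$ and $\beta=\ell/\ell_c$. By \eqref{energy} and Lemma \ref{lem:bounds}, for $|\zeta|\le1$,
\begin{equation}\label{beta}
|\ell_c|\ge\frac{m^{2p+2}}K,\qquad 1-\beta=\frac{\zeta(R^2-R_c)}{\ell_c},\qquad |\beta|\le K\ \text{ under \eqref{galerkin}}.
\end{equation}
Reflection in time transposes $A$ and $A_c$. Hence $\psi_c(t)=\varphi_c(2-t)$ and $\psi_f(t)=\varphi_f(2-t)$ satisfy $A_c(u,\psi_c)=u(2)$ and
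\begin{equation}\label{adjoint}
\langle\bL u,\psi_f\rangle=\ell\,u(2),\qquad
\bL_c^{-1}=A_c^{-1}+\frac\zeta{\ell_c}\varphi_c\langle\,\cdot\,,\psi_c\rangle ,
\end{equation}
where the brackets denote the action of a functional.

The spectral radius of a holomorphic matrix function is subharmonic \cite{Ves}. For $|\zeta|<1$, the symbol is rational and bounded in $\re z\ge0$. For $z=\ii y\ne0$, it has no pole in $|\zeta|\le1$. The maximum principle therefore gives
\begin{equation}\label{boundary}
\varrho_\nu=\sup_{y\in\mathbb R,\,|\zeta|<1}\rho(\bM(\ii y,\zeta))=\sup_{y>0,\,|\zeta|=1}\rho(\bM(\ii y,\zeta)),
\end{equation}
where negative $y$ are removed by complex conjugation.

\section{Fourier Symbols}\label{sec:symbols}

We first show that $\varrho_\nu$ governs the initial value problem. As is customary for DG methods for transport \cite{JP}, we measure an error $u$ by its residual and its jumps:
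\[
\bN u=(r,j),\qquad r=\bD^{-1}\bL u,\qquad j=\big(u(0)-\zeta u(2),\ u(1^+)-u(1^-)\big).
\]
The norm $\|u\|_{\rm DG}$ is the $\ell^2$ norm of $\bN u$ over all pairs of slabs.

\begin{lemma}\label{lem:factor}
There is a rational matrix function $\bH$ without poles in $\Omega$ such that $\bN\bM=\bH\bN$ and $\|\bH\|\le C(1+|\beta|)$, where $C=C(p,\nu)$. In particular, $\rho(\bM)\le C(1+|\beta|)$.
\end{lemma}
\begin{proof}
Here ``bounded'' means rational, without poles and bounded in $\Omega$. The operator $\bN$ is bounded and $\bN\bS u=\bN u-\frac12\bN r$, so it suffices to treat $\bT$. The coarse correction is
\[
w=w_0+\zeta w(2)\varphi_c,\qquad w_0=A_c^{-1}\bP^T\bD r,\qquad \ell_cw(2)=w_0(2),
\]
and $w_0$ is a bounded function of $r$. The function $\varphi_f$ has residual $(\ell\varphi,0)$ and jumps $(J+\ell,RJ)$. By Lemma \ref{lem:bounds}, $(\varphi_c-\varphi_f)/J$ and $(\ell-\ell_c)/J$ are bounded. Thus $\bN\varphi_c=Jh_1+\ell_ch_2$ with bounded $h_1,h_2$, and it remains to express $\zeta Jw(2)$ through $(r,j)$. By \eqref{adjoint},
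\[
\zeta Jw(2)=\beta\,\zeta Ju(2)+\zeta\frac{J^2}{\ell_c}\Big\langle\bD r,\frac{\psi_c-\psi_f}J\Big\rangle .
\]
The last term is a bounded function of $r$ by Lemma \ref{lem:bounds} and \eqref{beta}. On the first slab $u=r+\zeta u(2)\varphi$, so $\zeta Ju(2)=j_1-r(0)$. This gives $\bH$. The last claim holds because $\bN$ is injective in $\Omega$.
\end{proof}

\begin{theorem}\label{thm:ivp}
Assume \eqref{galerkin}. Then $\varrho_\nu<\infty$, and for every $\bar\varrho>\varrho_\nu$ there is $C=C(p,\gamma,\nu,\bar\varrho)$ such that the iteration errors for the initial value problem satisfy
\begin{equation}\label{uniform}
\|u^{(k)}\|_{\rm DG}\le C\bar\varrho^{\,k}\|u^{(0)}\|_{\rm DG}\qquad\text{for all $k$, all even $N$ and all accretive $Z$.}
\end{equation}
Conversely, for any $\gamma_c$, an estimate \eqref{uniform} implies $\bar\varrho\ge\varrho_\nu$.
\end{theorem}
\begin{proof}
By \eqref{beta}, $\bH$ is bounded, so $\varrho_\nu<\infty$. Division by the characteristic polynomial gives $\bM^k=\sum_{i<2p+2}c_{k,i}\bM^i$. The scalars $c_{k,i}$ are polynomials in the entries of $\bM$. Hermite's integral formula for the remainder on $|\lambda|=\bar\varrho$ gives $|c_{k,i}|\le C\bar\varrho^{\,k}$. Hence $\bN\bM^k=\bH_k\bN$, where $\bH_k=\sum c_{k,i}\bH^i$ has norm at most $C\bar\varrho^{\,k}$ in $\Omega$.

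The initial value problem is obtained by substituting $Z$ for $z$ and the nilpotent shift $\Sigma$ for $\zeta$. Now
\[
\|\bH_k(Z,\Sigma)\|\le\sup_{|\zeta|<1}\|\bH_k(Z,\zeta)\|\le\sup_\Omega\|\bH_k\|.
\]
The first inequality holds since $\bH_k(Z,\Sigma)$ is a section of a block Toeplitz operator. The second is von Neumann's inequality for matrix valued functions \cite{Paulsen}, applied to the contraction $(I-Z)(I+Z)^{-1}$. This proves \eqref{uniform}.

For the converse take $Z=\ii y\ne0$. Then $|R|<1$, so $\|\cdot\|_{\rm DG}$ is equivalent to the $\ell^2$ norm, uniformly in $N$. As $N\to\infty$, the $\ell^2$ norm of $\bM(\ii y,\Sigma)^k$ tends to $\max_{|\zeta|=1}\|\bM(\ii y,\zeta)^k\|$. The claim follows from \eqref{boundary}.
\end{proof}

In the Galerkin case, the spectrum depends on the polynomial spaces only through $R$, $R_c$ and the two midpoint values
\[
\alpha=\varphi_c(1),\qquad g=(A_c^{-1}\delta_1)(1).
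\]

\begin{lemma}[Reduced two-grid symbol]\label{lem:reduce}
Assume \eqref{galerkin} and let $\sigma=2^{-\nu}$. Apart from $0$ and $\sigma$, the eigenvalues of $\bM$ are those of
\[
\bB=\Big(\frac{I+RX}2\Big)^\nu-\bG(I-RX)\Gamma,
\]
where
\[
\bG=\frac1{\ell_c}\begin{pmatrix}\alpha&g\ell_c+\zeta\alpha^2\\R_c&\alpha\end{pmatrix},\qquad
\Gamma=\sigma\sum_{k=1}^\nu\binom\nu kR^{k-1}X^k .
\]
If $\eta^2=\zeta R^2\ne0$, put $a=\alpha/R$, $c=R_c/R^2$, $S_\pm=((1\pm\eta)/2)^\nu$ and
\[
U_\pm=\frac{1\mp\eta}{\pm2\eta}\Big(g+\frac{\pm2a\eta+\eta^2(a^2+c)}{\ell_c}\Big),\qquad W=(a^2-cg)\beta .
\]
Then
\begin{equation}\label{trdet}
\begin{split}
\tr\bB&=S_++S_--(S_+-\sigma)U_+-(S_--\sigma)U_-,\\
\det\bB&=S_+S_--S_-(S_+-\sigma)U_+-S_+(S_--\sigma)U_-+(S_+-\sigma)(S_--\sigma)W .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi=\bD^{-1}\bF$. Then $\bE\Phi=RI$ and $\bL\Phi=\bF(I-RX)$. Also $\bS=(I+\Phi X\bE)/2$, so $\bS^\nu=\sigma I+\Phi\Gamma\bE$. Since $\bT$ is a projection, the nonzero eigenvalues of $\bM$ are those of $\sigma I+\bT\Phi\Gamma\bE$ on the range of $\bT$. Apart from $\sigma$, this operator has the same eigenvalues as
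\[
\sigma I+\bE\bT\Phi\Gamma=\sigma I+R\Gamma-\bE\bP\bL_c^{-1}\bP^T\bF\,(I-RX)\Gamma .
\]
By \eqref{adjoint} we have $\bE\bP\bL_c^{-1}\bP^T\bF=\bG$, so this matrix is $\bB$.

The matrix $RX$ has eigenvalues $\pm\eta$, with right eigenvectors $(\pm\eta,R)^T$ and left eigenvectors $(R,\pm\eta)$. In this basis $R\Gamma=\operatorname{diag}(S_\pm-\sigma)$, while $\bG(I-RX)/R$ has diagonal entries $U_\pm$ and determinant $W$. This gives \eqref{trdet}.
\end{proof}

Using $\ell=1-\eta^2$, we can rewrite the diagonal entries as
\begin{equation}\label{Upm}
\begin{split}
U_+&=\frac{1-\eta}{2\eta}g+\frac{2a+\eta(a^2+c)}{2(1+\eta)}\beta,\\
U_-&=-\frac{1+\eta}{2\eta}g+a\beta+\frac{\eta(1+\eta)}2\,\frac{(1-c)-(a-1)^2}{\ell_c}.
\end{split}
\end{equation}

\section{Smoothing Analysis}\label{sec:smoothing}

Let $z=\ii y\ne0$ and $|\zeta|=1$, and choose the root $\eta$ with $\re\eta\ge0$. By \eqref{energy} and the parallelogram law,
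\begin{equation}\label{Splus}
|S_+|=\Big(1-\frac{|J|^2}2-\frac{|1-\eta|^2}4\Big)^{\nu/2},\qquad |S_-|\le2^{-\nu/2}.
\end{equation}
The smoother thus fails only on modes that are both well resolved and nearly characteristic. This leaves a scalar problem, with an error that is explicit in $p$.

\begin{lemma}\label{lem:many}
Under \eqref{galerkin}, $\big|\rho(\bM)-|S_+||1-\beta|\big|\le K\nu^{-1/2}$.
\end{lemma}
\begin{proof}
If $|R|\le1/2$, then $|\ell|\ge3/4$, so $|\ell_c|\ge1/K$ by \eqref{beta}. Therefore $\|\bG\|\le K$, and both $\|\bB\|$ and $|S_+||1-\beta|$ are at most $K(3/4)^\nu$.

If $|R|>1/2$, Lemma \ref{lem:bounds} gives $|a-1|\le K|J|$, $|1-c|\le K|J|^2$ and $|g|\le K$. From \eqref{beta} and \eqref{Upm} we get
\[
|U_+-\beta|\le K(|J|+|1-\eta|),\qquad |U_-|+|W|\le K .
\]
By \eqref{Splus}, $(|J|+|1-\eta|)|S_+|\le C\nu^{-1/2}$. Hence \eqref{trdet} yields
\[
|\tr\bB-S_+(1-\beta)|\le K\nu^{-1/2},\qquad|\det\bB|\le K2^{-\nu/2}.
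\]
The smaller eigenvalue of $\bB$ has modulus at most $|\det\bB|^{1/2}$, and Lemma \ref{lem:reduce} gives the claim.
\end{proof}

The maximum of $|1-\beta|$ over $|\zeta|=1$ is attained for $\zeta R_c=|R_c|$ and equals
\[
F(y)=\frac{|R^2-R_c|}{1-|R_c|}.
\]
This quotient is the familiar convergence factor of Parareal \cite{GV,FS}.

\section{Two-Grid Analysis}\label{sec:twogrid}

\subsection{Rediscretization}

For advection, let $\varrho^s(\mu)$ and $\varrho^f(\mu)$ be the suprema of the spectral radius of the two-grid symbol over all real frequencies at which it is defined. The index $s$ refers to coarsening in time only. The index $f$ refers to full coarsening as in \cite{VBLG}, where pairs of finite volumes are agglomerated as well.

\begin{theorem}\label{thm:redisc}
Let $p,\nu\ge1$ and suppose that \eqref{galerkin} fails, as it does for DG-SEM on both grids.
\begin{enumerate}
\item[(a)] $\varrho_\nu=\infty$.
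\item[(b)] For upwind finite volumes in space there is a constant $C$, independent of $\mu$, such that for large $\mu$
\[
C^{-1}\mu^{1/(2p)}\le\varrho^s(\mu)\le C\mu^{1/(2p)},\qquad \varrho^f(\mu)\ge C^{-1}\mu^{1/(2p)} .
\]
\item[(c)] For upwind DG-SEM of degree $p_x\ge p$ in space, $\varrho^s(\mu)=\infty$ for every $\mu>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z\to0$ with $0\le\re z=O(|z|^{2p+2})$, and choose $\zeta=|R_c|/R_c$. Then $\ell_c\asymp|z|^{2p+2}$ by \eqref{energy}, and $|\ell|\asymp|z|^{2p+1}$ by \eqref{mismatch}. Since $\bL\varphi_f=O(\ell)$, the function $u=\bS^\nu\varphi_c$ satisfies $u=\varphi_f+O(|z|^{p+1})$ and $\bL u=O(|z|^{p+1})$. By \eqref{adjoint},
\[
\tr\bM=O(1)-\frac\zeta{\ell_c}\langle\bL u,\psi_c\rangle
=O(1)-\frac\zeta{\ell_c}\Big(\ell\,u(2)+O(|z|^{2p+2})\Big).
\]
As $u(2)\to1$, we obtain
\begin{equation}\label{blowup}
(2p+2)\rho(\bM)\ge|\tr\bM|\asymp1/|z| .
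\end{equation}
Taking $z=\ii y$ proves (a).

For (b), choose $|z|=\mu^{-1/(2p)}$ in \eqref{upwind}. Then $\re z=|z|^{2p+2}/2$, and \eqref{blowup} gives the lower bound for $\varrho^s$. For the upper bound we use Lemma \ref{lem:factor}. The function $\beta$ is bounded away from $z=0$, and near $z=0$ equations \eqref{energy} and \eqref{mismatch} give
\[
|1-\beta|\le\frac{C|z|^{2p+1}}{|z|^{2p+2}+|z|^2/\mu}\le C\mu^{1/(2p)} .
\]

For full coarsening, the two spatial harmonics have the symbols $z$ and $2\mu-z$. The products of their restriction and prolongation symbols are $1-s$ and $s$, where $s=\sin^2(\theta_x/2)=|z|^2/(4\mu^2)$. The coarse spatial symbol is $\hat z=\mu(1-e^{-2\ii\theta_x})/2=z-z^2/(2\mu)$. The trace of the two-grid symbol is therefore
\[
O(1)-\tr\Big(\bL_c(\hat z)^{-1}\bP^T\big[(1-s)(\bL\bS^\nu)(z)+s(\bL\bS^\nu)(2\mu-z)\big]\bP\Big).
\]
For $|z|=\mu^{-1/(2p)}$ the bracket equals $(\bL\bS^\nu)(\hat z)+O(|z|^{2p+2})$, and $\|\bL_c(\hat z)^{-1}\|=O(|z|^{-2p-2})$. The trace is thus $\tr\bM(\hat z,\zeta)+O(1)$. Since $\re\hat z=|\hat z|^2/\mu$, we can apply \eqref{blowup} at $\hat z$.

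For (c), a spatial eigenfunction solves the slab equations of degree $p_x$ in the variable $x$, with parameter $-z/\mu$. If $R_x$ is the corresponding stability function, then $z$ is an eigenvalue for the frequency $\theta_x$ whenever $R_x(-z/\mu)=e^{\ii\theta_x}$. Since $R_x'(0)=-1$ and $|R_x(\ii y)|=1+O(y^{2p_x+2})$, there is a branch $z\sim\ii\mu\theta_x$ with $0\le\re z=O(|z|^{2p_x+2})$. Now let $\theta_x\to0$ in \eqref{blowup}.
\end{proof}

The frequencies used in (b) have size $\theta_x\approx\mu^{-1-1/(2p)}$. A fixed mesh loses them as $\mu$ grows. For the values $N_x=2^{10}$ and $\mu=800$ in \cite{VBLG}, the smallest nonzero $|z|$ is $2\mu\sin(\pi/N_x)\approx4.9$, so this growth could not be seen there.

\subsection{Linear Elements}

For DG-SEM with $p=1$ we have $\gamma=3$, and \eqref{galerkin} gives $\gamma_c=3/2$. In the nodal basis, the coarse mass matrix $\Delta t\,I$ is replaced by $\frac{\Delta t}4\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$.

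\begin{theorem}\label{thm:linear}
For $p=1$, $\gamma=3$ and $\gamma_c=3/2$ we have $\varrho_1=3/4$.
\end{theorem}
\begin{proof}
In the nodal basis,
\[
A=\frac12\begin{pmatrix}1+z&1\\-1&1+z\end{pmatrix},\qquad
A_c=\frac14\begin{pmatrix}2+3z&2+z\\z-2&2+3z\end{pmatrix}.
\]
Let $Q=2+2z+z^2$, $Q_c=2+3z+2z^2$ and $\Delta=Q_c-\zeta(2-z)$. Then
\[
R=\frac2Q,\qquad (R_c,\alpha,g)=\frac{(2-z,\,2+z,\,1+z)}{Q_c},\qquad
\bG=\frac1\Delta\begin{pmatrix}2+z&1+z+\zeta\\2-z&2+z\end{pmatrix}.
\]
For $Y=2\bB-I=(RI-\bG(I-RX))X$ we find, using $\det\bG=1/\Delta$,
\[
\tr Y=-\frac{(1+z)(1-\zeta\omega)}\Delta,\qquad\det Y=-\frac{\zeta z^4}{Q^2\Delta},\qquad \omega=\frac{Q(-z)}{Q(z)} .
\]
By \eqref{boundary} we may take $z=\ii y$ and $|\zeta|<1$. Put $s=y^4/(4+y^4)$. Then $|\omega|=1$, $z^4/Q^2=s\omega$ and $2-z=\omega(Q_c-2sQ)$. Hence $\lambda=(1+1/w)/2$ is an eigenvalue of $\bB$ if and only if
\begin{equation}\label{eig1}
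V_1=\zeta\omega(V_1-sV_2),\qquad V_1=Q_c+(1+z)w,\quad V_2=2Q-w^2 .
\end{equation}
With $f=\re(V_1\overline{V_2})$ we have $|V_1|^2-|V_1-sV_2|^2=s(2f-s|V_2|^2)$.

For real $w>2$ and $y=0$ we get $f=(2+w)(4-w^2)<0$. For small $y\ne0$, equation \eqref{eig1} therefore has a solution $|\zeta|<1$. Letting $w\downarrow2$ gives $\varrho_1\ge3/4$.

Next, $|\lambda|\ge3/4$ means $|w-4/5|\le6/5$. The only zero $w=-1-2z-(1+z)^{-1}$ of $V_1$ lies outside this disc. By the maximum principle, \eqref{eig1} has no solution in the disc provided that
\begin{equation}\label{goal}
2f\ge s|V_2|^2
\end{equation}
on its boundary. There we write $w=2-x+\ii v$ with $0\le x\le2.4$ and $v^2=x(2.4-x)$. All decimals below are exact. We have
\begin{align*}
V_1&=(4-x-vy-2y^2)+\ii\big(v+(5-x)y\big),\\
V_2&=(6.4x-2x^2-2y^2)+\ii\big(4y-(4-2x)v\big),\\
f&=x(16-5.6x)-(16-7.6x)vy+(12-14.8x+4x^2)y^2+2vy^3+4y^4 .
\end{align*}
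Since $4y^4(1-s)=16s$,
\[
2f-s|V_2|^2=2(1-s)(f-2y^4)+s\,(2f+16-|V_2|^2).
\]
It suffices to show that $f-2y^4$ and $2f+16-|V_2|^2$ are nonnegative. First,
\begin{align*}
f-2y^4={}&\tfrac12(2y^2+vy-x)^2+\tfrac{17}{30}x^2\\
&+(12-14x+4.5x^2)y^2-(16-8.6x)vy+\tfrac{20}3v^2 .
\end{align*}
The second line is a positive definite form in $(y,v)$, because
\[
\tfrac{80}3(12-14x+4.5x^2)-(16-8.6x)^2\ge64-99x+46x^2>0 .
\]
Second, using $|v|\le1.2$, $2.4|y|\le y^2+1.44$ and $4.8|y|^3\le2y^4+2.88y^2$,
\begin{align*}
2f+16-|V_2|^2&=16-6.4x+2.24x^2-0.8xvy+(8-4x)y^2+4vy^3+4y^4\\
&\ge11-2.4|y|-1.6y^2-4.8|y|^3+4y^4\ \ge\ 9-6y^2+2y^4>0 .
\end{align*}
This proves \eqref{goal}. Since $\sigma=1/2$, Lemma \ref{lem:reduce} gives $\varrho_1\le3/4$.
\end{proof}

\subsection{Arbitrary Degree}

From now on we assume \eqref{galerkin} and set
\[
\kappa=\frac{2b^2}{b_c^2}=\frac1{2^{2p+1}}\Big(\frac\gamma{\gamma_c}\Big)^2\in\Big(0,\frac12\Big],\qquad d=\frac12b_c^2y^{2p+2}.
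\]
By \eqref{mismatch} there is a function $h$, holomorphic near $0$ and with real Taylor coefficients, such that
\[
1-c(z)=\tfrac12(-1)^{p+1}b_c^2z^{2p+2}h(z),\qquad\text{so that}\quad 1-c(\ii y)=d\,h(\ii y).
\]

\begin{theorem}\label{thm:limit}
Let $p\ge1$, $\gamma\in[1,3]$ and assume \eqref{galerkin}. Then $\lim_{\nu\to\infty}\varrho_\nu=1-\kappa$. In particular, \eqref{uniform} holds with some $\bar\varrho<1$ for all large $\nu$.
\end{theorem}
\begin{proof}
As $y\to0$, equation \eqref{energy} gives $|R|^2=1-\kappa d+o(d)$ and $|R_c|=1-d+o(d)$. Comparing with $|c|=1-h(0)d+o(d)$ shows that $h(0)=1-\kappa$. Hence $F(y)\to1-\kappa$. For fixed $\nu$ and $\zeta R_c>0$ we have $S_+\to1$ as $y\to0$, so $\varrho_\nu\ge1-\kappa-K\nu^{-1/2}$ by Lemma \ref{lem:many}. On the other hand, $F\le K$ and $|S_+|\le1$. By \eqref{Splus}, $S_+\to0$ as $\nu\to\infty$, uniformly for $y$ bounded away from $0$. Lemma \ref{lem:many} and \eqref{boundary} give $\limsup\varrho_\nu\le1-\kappa$.
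\end{proof}

\subsection{The Number of Smoothing Steps}

The margin $\kappa$ has size $4^{-p}$, and the next term of the dispersion error uses it up already at $y\approx p2^{-p}$. The smoother has to remove these very weakly damped modes. To make this precise we need expansions for $p\to\infty$. They are uniform in $\gamma$.

\begin{lemma}\label{lem:large}
Let $\tau=\frac{4p+4}{(2p+1)(2p+3)}$ and $\vartheta=(a-1)^2/(1-c)$. For large $p$, the functions $h,\vartheta,g$ are holomorphic in $|z|\le1$, and uniformly there
\[
h=1+O(1/p),\qquad h'(0)=-\tau+O(p4^{-p}),\qquad \vartheta=\vartheta_p+O(p^{-3/2}),\qquad g=\tfrac12+o(1),
\]
with a real constant $\vartheta_p=O(1/p)$.
\end{lemma}
\begin{proof}
For $\gamma=1$, equations \eqref{qest} and \eqref{outer} give $e^zR-1=\frac12(-1)^pb^2z^{2p+2}h_0(z)$ with
\[
h_0(z)=\frac{e^{z/2}}{q(z)}\Big(1-\frac z{4p+6}+O(|z|^2/p)\Big).
\]
Thus $h_0=1+O(1/p)$ and $h_0'(0)=-\frac1{4p+2}-\frac1{4p+6}=-\tau/2$. Let $|z|=1$. On the coarse slab, replacing the weight $1$ by $\gamma_c=1+O(4^{-p})$ changes \eqref{outer} by a relative amount $O(p4^{-p})$. On the fine slab, $e^zR-1=O(pb^2)=O(p4^{-p}b_c^2)$. Therefore $h(z)=h_0(2z)+O(p4^{-p})$ on the circle. The denominators in Lemma \ref{lem:slab} and $R$ have no zeros in the disc, so this estimate extends to the interior and to the derivative at $0$.

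For the other claims we rescale the coarse slab to $[0,1]$. We use $(4n+2)\int_0^tP_n=P_{n+1}-P_{n-1}$, $|P_n|\le1$ and $P_n(\frac12)=O(n^{-1/2})$. They give
\[
1-\int_0^t\Lambda=\chi_p(t)+O(4^{-p}),\qquad \chi_p=\tfrac12(-1)^p(P_p-P_{p+1}),\qquad\int_0^t\chi_p=O(1/p).
\]
After two integrations by parts, $1-\int_0^{1/2}\Lambda e^{2zs}ds=e^z\chi_p(\frac12)+O(1/p)$. Hence \eqref{inner} gives $a-1=-b_cz^{p+1}(\chi_p(\frac12)+O(1/p))$. The claim on $\vartheta$ follows with $\vartheta_p=2(-1)^{p+1}\chi_p(\frac12)^2$.

Finally, $g=u_z(\frac12)$ with $u_z=A_c^{-1}\delta_{1/2}$. Let $u_*$ be the indicator function of $(\frac12,1)$ and $\Pi$ the $L^2$ projection onto degree $p-1$. At $z=0$ the equations say that $u_0(1)=1$ and $\Pi u_0=\Pi u_*$, so $u_0=\Pi u_*+\chi_{p-1}(\frac12)P_p$. Thus $u_0\to u_*$ in $L^2$. By symmetry $(\Pi u_*)(\frac12)=\frac12$, so $u_0(\frac12)\to\frac12$. For general $z$ we have $u_z+2z\mathcal Iu_z=u_0$, where
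\[
\mathcal IP_n=\int_0^tP_n\quad(n<p),\qquad \mathcal IP_p=\gamma_c\frac{P_p-P_{p-1}}{4p+2}.
\]
Consequently $|(\mathcal Iv)(t)-\int_0^tv|\le Cp^{-1/2}\|v\|$. It follows that $u_z$ converges in $L^2$ to the solution $u_*e^{-2z(t-1/2)}$ of the limiting Volterra equation, uniformly in $|z|\le1$. This limit vanishes on $(0,\frac12)$, so $(\mathcal Iu_z)(\frac12)\to0$ and $g\to\frac12$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Assume \eqref{galerkin} and let
\[
\nu_p^*=\frac{16}{e^3\gamma^2p}\Big(\frac{2^{p+2}}{e\gamma}\Big)^{2p}.
\]
For every $\varepsilon\in(0,1)$ there is $p_0$ such that, for all $p\ge p_0$ and $\gamma\in[1,3]$,
\[
\varrho_\nu>1\quad\text{if }1\le\nu\le(1-\varepsilon)\nu_p^*,\qquad\quad
\varrho_\nu<1\quad\text{if }\nu\ge(1+\varepsilon)\nu_p^* .
\]
\end{theorem}
\begin{proof}
\emph{The case $\nu\ge2^{p^2/2}$.} The error in Lemma \ref{lem:many} is $o(\kappa/p)$, so we study $|S_+||1-\beta|$. For $y\ge1/p$ we have $|J|\ge1/K$, and this product is at most $Ke^{-\nu/K}=o(1)$.

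Let $0<y\le1/p$. In this case we write $[1]$ for any factor $1+O(p^{-2})$. We have $d=O(\kappa/p^2)$. Since $|q(\ii y)|^2=1+O(y^2)$, also $|J|^2=[1]\kappa d$. Lemma \ref{lem:large} and Cauchy's estimates give $\re h(\ii y)=[1]$ and $\im h(\ii y)=-[1]\tau y$. Hence
\[
F=\frac{|1-c|}{|R|^{-2}-|c|}=\frac{|h|}{\re h+[1]\kappa},\qquad \log F=[1]\frac{\tau^2y^2}2-[1]\kappa .
\]
By \eqref{Splus}, $\log|S_+|\le-\nu|J|^2/4$ for all $\zeta$. For $\zeta R_c>0$ this is an equality up to a factor $[1]$, because then $|1-\eta|\le|\ell|=O(d)$.

We substitute $\tau^2y^2=2\kappa x$. By Stirling's formula and $\tau=[1]/(p+1)$,
\[
b^2\sim\frac{\gamma^2}{8p^2}\Big(\frac e{4p}\Big)^{2p},\qquad \tau^{2p+2}\sim e^{-2}p^{-2p-2},\qquad(2\kappa)^p\sim(\gamma2^{-p})^{2p}.
\]
Thus $2\tau^{2p+2}/(b^2(2\kappa)^p)\sim ep\,\nu_p^*$, and we obtain
\begin{equation}\label{profile}
\frac1\kappa\max_{|\zeta|=1}\log\big(|S_+||1-\beta|\big)=[1]x-[1]-(1+o(1))\frac\nu{\nu_p^*}\,\frac{x^{p+1}}{ep}.
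\end{equation}
For fixed $s>0$ and a number $s'=1+O(p^{-2})$, differentiation shows that
\[
\max_{x\ge0}\Big(s'x-s\frac{x^{p+1}}{ep}\Big)=1-\frac{\log s}p+O(p^{-2}).
\]
The maximum is attained at $x=1+O(1/p)$, which lies in the range $y\le1/p$. If $\nu\ge(1+\varepsilon)\nu_p^*$, comparison with $s=1+\varepsilon/2$ shows that \eqref{profile} is at most $-c_\varepsilon/p$ throughout this range, for some $c_\varepsilon>0$. If $\nu\le(1-\varepsilon)\nu_p^*$, comparison with $s=1-\varepsilon/2$ shows that it is at least $c_\varepsilon/p$ at some point. Both claims follow in this case.

\emph{The case $1\le\nu<2^{p^2/2}$.} We exhibit an eigenvalue of $\bB$ outside the unit disc. Take $y=2^{-p/2}$ and $\delta=\tau y$. Then $d\le2^{-p^2}$, $\kappa=o(\delta^2)$ and $h(\ii y)=1-\ii\delta+o(\delta)$. Choose $|\zeta|=1$ such that $\eta^{-2}=|R|^{-2}e^{\ii\delta d/2}$. Then
\[
\frac\beta{1-\beta}=\frac{\eta^{-2}-1}{1-c}=\frac{\ii\delta/2+O(\kappa)}{h(\ii y)},\qquad\text{so}\qquad
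\beta=\frac{\ii\delta}2-\frac{\delta^2}4+o(\delta^2).
\]
Moreover $1-\eta=O(d)$, $1-c=O(d)$, $a-1=O(\sqrt d)$ and $\eta^2(1-c)/\ell_c=1-\beta$. Up to errors $O(2^{-p^2/2})$, the definitions and \eqref{Upm} give
\[
S_+=1,\quad S_-=0,\quad U_+=\beta,\quad U_-=1-g-\vartheta(1-\beta),\quad W=(1-g)\beta .
\]
Put $\lambda=1-x$ and $n=1-\sigma(1-g)=1-\sigma/2+o(1)$. By \eqref{trdet}, the characteristic equation of $\bB$ for bounded $x$ reads
\[
x\big(n-x+\sigma\vartheta(1-\beta)\big)=(1-\sigma)\beta(n-x)+O(2^{-p^2/2}).
\]
It has a root $x=O(\delta)$, and this root satisfies
\[
x=\frac{(1-\sigma)\beta}{1+\sigma\vartheta/n+O(\delta/p)}+o(\delta^2).
\]
By Lemma \ref{lem:large}, the function $\vartheta/n$ differs from a constant by $o(1/p)$ on $|z|\le1$. By the Schwarz lemma, its value at $\ii y$ differs from its real value at $0$ by $o(y/p)=o(\delta)$. Therefore $x=C_0\beta+o(\delta^2)$ with a real number $C_0=1-\sigma+o(1)$. All these estimates are uniform in $\nu$, and $\sigma\le1/2$. For large $p$ we conclude that
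\[
\re\lambda=1+C_0\delta^2/4+o(\delta^2)>1 .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

For DG-SEM, the coarse mass matrix prescribed by \eqref{galerkin} is
\[
4^{-p}M_{\rm lumped}+(1-4^{-p})M_{\rm exact},
\]
a rank one update of the diagonal matrix. After multiplication by its inverse, the coarse slab system has the same size and structure as before.

Table \ref{tab} evaluates the formulas of Theorems \ref{thm:limit} and \ref{thm:threshold}. The limits are exact for each $p$. The values of $\nu_p^*$ come from an asymptotic formula, so for these small degrees they are indications and not proved thresholds. We have not run numerical experiments.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{DG-SEM, $\gamma=2+1/p$}&\multicolumn{2}{c}{exact integration, $\gamma=1$}\\
$p$&$\lim_{\nu}\varrho_\nu$&$\nu_p^*$&$\lim_{\nu}\varrho_\nu$&$\nu_p^*$\\\hline
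1&$1/2$&$0.09$&$7/8$&$7$\\
2&$41/49$&$2$&$31/32$&$5\cdot10^2$\\
3&$47/49$&$8\cdot10^2$&$127/128$&$7\cdot10^5$
\end{tabular}
\caption{Limiting factors and rounded values of $\nu_p^*$ for the Galerkin coarse operator.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For the two-grid method studied here, the amount of lumping on the coarse grid decides whether the worst case convergence factor is finite. Using DG-SEM on both grids leaves a dispersion mismatch of order $2p+1$, which the dissipation of order $2p+2$ cannot control. For upwind advection the factor is then unbounded in the CFL number, although this is invisible on a fixed mesh. Reducing the coarse lumping by the factor $4^{-p}$ removes the mismatch.

For linear DG-SEM this change gives the worst case factor $3/4$ with one smoothing step, over all linear, autonomous, energy stable problems. For higher degrees uniform convergence remains possible, but the number of Jacobi steps it requires grows like $4^{p^2+O(p)}$. High degrees therefore call for a different smoother or a different coarse problem. We have not determined the exact thresholds for small $p\ge2$, and our results do not cover cycles with more than two grids.

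\end{document}
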